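# Deciding Common Ground for Horn Rules with Consistent Antecedents Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Ozaki, Rehman, Turk and Slavkovik reconcile the Horn rules of several stakeholders by adding conditions to them. In the resulting *common ground*, every condition that a stakeholder could do without must be justified by other rules, whose conditions need justification in turn. We ask how far this demand can propagate. We assume, as they implicitly do, that no rule has two mutually exclusive atoms in its antecedent. We prove that deciding whether a common ground exists is NEXP-complete, and that the smallest common ground over $N$ atoms can have $2^{\Omega(N)}$ rules. Both results hold for two individually coherent stakeholders whose rules are jointly acyclic, non-redundant and not in conflict. On this class, common grounds had been claimed always to exist and to be computable in polynomial time.

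## 1 Introduction

A machine that takes rules of conduct from several people will sometimes be told to do incompatible things. Ozaki et al. [2022] propose to settle such disagreements by writing exceptions into the more general rules. Six postulates say when the outcome is a *common ground*. The first five ask, roughly, for a coherent set of weakened input rules in which every input rule is represented. The sixth, (P6), is meant to keep out arbitrary conditions. If some stakeholder would accept a rule without one of its conditions, then replacing that condition by an opposite one must cause an incoherence.

Postulate (P6) looks like a filter on rules, but it can also demand additional rules, because the incoherence has to come from somewhere.

**Example 1.** A nurse gives a care robot the rules
$$\mathsf{fall}\to\mathsf{injured},\qquad \mathsf{fall}\wedge\mathsf{injured}\to\mathsf{callDoctor}.$$
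A physiotherapist adds $\mathsf{fall}\wedge\mathsf{onMat}\to\mathsf{unhurt}$. The opposite of $\mathsf{injured}$ is $\mathsf{unhurt}$, and that of $\mathsf{onMat}$ is $\mathsf{onFloor}$. The obvious repair changes the first rule to $\mathsf{fall}\wedge\mathsf{onFloor}\to\mathsf{injured}$.

However, the nurse's rules entail $\mathsf{fall}\to\mathsf{callDoctor}$. So (P6) asks why the second rule mentions $\mathsf{injured}$. The repaired set gives no reason, since adding $\mathsf{fall}\wedge\mathsf{unhurt}\to\mathsf{callDoctor}$ leaves it coherent. It is therefore not a common ground. ◁

A rule added to meet such a demand is itself subject to (P6). We study how many rules can be forced in this way, and how hard it is to tell whether all demands can be met. Throughout, the antecedents of rules contain no two mutually exclusive atoms. Our contributions are

- a proof that the existence of a common ground is NEXP-complete (Section 3); and
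- instances over $N$ atoms whose smallest common ground has $2^{\Omega(N)}$ rules, which is optimal up to the constant in the exponent (Section 3).

The lower bounds use two coherent stakeholders whose union is acyclic, non-redundant and not in conflict. Theorem 15 of Ozaki et al. [2022] states that their polynomial time algorithm returns a common ground on all such inputs. On Example 1 it returns the obvious repair, so that statement is incorrect. Our results show that, for rules with consistent antecedents, no other polynomial time algorithm can take its place.

Section 2 recalls the framework. Section 4 covers related work and Section 5 the questions that remain. Proofs are in the Appendix.

## 2 Rules, Coherence, and Common Ground

The definitions in this section are those of Ozaki et al. [2022], with one convention made explicit.

### 2.1 Rules

**Syntax.** Let $\Sigma$ be a finite set of atoms. A *clause* is a definite Horn clause $\phi=A\to h$, with antecedent $\mathsf{ant}(\phi)=A\subseteq\Sigma$ and consequent $\mathsf{con}(\phi)=h\in\Sigma$. Sets of atoms are read as conjunctions. A *Horn expression* is a set of clauses.

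We write $\phi^{-p}$, $\phi^{+p}$ and $\phi^{q\setminus p}$ for the results of removing $p$, adding $p$, and replacing $p$ by $q$ in the antecedent. A *weakening* of $A\to h$ is a clause $A'\to h$ with $A\subseteq A'$.

**Semantics.** Let $\mathrm{cl}_{\mathcal F}(A)$ be the closure of $A$ under forward chaining with $\mathcal F$. Thus $\mathcal F\models A\to h$ iff $h\in\mathrm{cl}_{\mathcal F}(A)$. A clause *fires from* $A$ if its antecedent is contained in this closure.

**Scenario.** The background knowledge $\mathcal B$ is a set of constraints $p\wedge q\to\bot$ on distinct atoms. We then say that $p$ and $q$ *exclude* each other. The set $\mathrm{ex}(p)$ of *excludents* of $p$ is assumed non-empty for every $p$. An excludent need not occur in any stakeholder's rule.

A set of atoms is *consistent* if no two of its members exclude each other. A **rule** is a clause with a consistent antecedent. An *instance* consists of $\Sigma$, $\mathcal B$ and sets of rules $\mathcal F_1,\dots,\mathcal F_n$, one for each stakeholder. Their union is denoted $\mathcal F_\cup$.

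### 2.2 Coherence and Conflict

**Definition 2 (Coherence).** A clause $\phi\in\mathcal F$ is *redundant* if $\mathcal F\setminus\{\phi\}\models\phi$. A *clash* is a pair $(\psi,\phi)$ of clauses of $\mathcal F$ such that $\phi$ fires from $\mathsf{ant}(\psi)$ and their consequents exclude each other. The expression $\mathcal F$ is *coherent* if it has no redundant clause and no clash.

In particular, no clause of a coherent expression has its consequent in its antecedent.

**Definition 3 (Conflict).** A clash $(\psi,\phi)$ can be *resolved* if there are $r\in\mathsf{ant}(\psi)\setminus\mathsf{ant}(\phi)$ and $q\in\mathrm{ex}(r)$ such that $\phi^{+q}$, put in place of $\phi$, is neither redundant nor part of a clash. An expression is *in conflict* if it has a clash that cannot be resolved.

An expression is *acyclic* if the graph with arcs from antecedent atoms to consequents has no directed cycle. We call an instance **tame** if $\mathcal F_\cup$ is acyclic, has no redundant clause, and is not in conflict.

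### 2.3 Common Ground

Call $p\in\mathsf{ant}(\phi)$ *dispensable* in $\phi$ if $\mathcal F_i\models\phi^{-p}$ for some $i$. Call it *justified* in $\mathcal F$ if $\mathcal F\cup\{\phi^{q\setminus p}\}$ is incoherent for some $q\in\mathrm{ex}(p)$. The test clause $\phi^{q\setminus p}$ need not have a consistent antecedent.

**Definition 4 (Common Ground).** A set $\mathcal F$ of rules is a *common ground* for an instance if:

- **(P1)** $\mathcal F$ is coherent;
- **(P2)** if $\mathcal F_\cup$ is coherent, then $\mathcal F\equiv\mathcal F_\cup$;
- **(P3)** $\mathcal F\not\models\mathsf{ant}(\phi)\to p$ whenever $\phi\in\mathcal F_\cup$ and $p\in\mathrm{ex}(\mathsf{con}(\phi))$;
- **(P4)** every rule of $\mathcal F$ is a weakening of a rule of $\mathcal F_\cup$;
- **(P5)** every rule of $\mathcal F_\cup$ has a weakening in $\mathcal F$;
- **(P6)** every dispensable atom of every rule of $\mathcal F$ is justified.

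The original (P4) and (P5) use entailment between single clauses, which amounts to weakening once (P1) holds. Our (P6) is the contrapositive of the original. We omit its premise $\mathcal F_i\models\phi^{q\setminus p}$, which follows from $\mathcal F_i\models\phi^{-p}$.

**Remark 5.** Ozaki et al. do not state that antecedents are consistent, but they rely on it. Writing $\bar p$ for the excludent of $p$, they argue that the stakeholders $\{p\wedge q\to r\}$, $\{p\wedge\bar q\to r\}$ and $\{p\to\bar r\}$ have no common ground. Without the convention, replacing the last rule by the vacuous $p\wedge\bar p\to\bar r$ would give one.

## 3 Deciding Whether a Common Ground Exists

**Theorem 6.** For rules with consistent antecedents, deciding whether an instance has a common ground is NEXP-complete. It is NEXP-hard already for tame instances with two stakeholders, each of them coherent.

**Theorem 7.** For rules with consistent antecedents and every $m\ge1$, there is a tame instance with two coherent stakeholders, $O(m)$ atoms and size polynomial in $m$ that has a common ground, but none with fewer than $2^m$ rules.

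There are only $N2^N$ clauses over $N$ atoms, so the exponent in Theorem 7 has the right order. We prove both theorems through an intermediate problem. In it, an assignment to Boolean variables is viewed as a set of literals.

**Definition 8 (Choice Graph).** A *choice graph* over a non-empty set $X$ of variables is a directed acyclic graph with a root $s$ and the following data.

- Each node has one, two or three *options*, which are sets of its successors. A sink has the single option $\emptyset$.
- Each node $q$ has a *label* $\lambda(q)$, a set of at most one literal, and a *scope* $X_q\subseteq X$. Both are empty at $s$. For each arc $(q,r)$, the scope $X_r$ is the disjoint union of $X_q$ and the variables of $\lambda(r)$.
- Some disjoint pairs of unlabelled sinks of scope $X$ are declared *rivals*.
- The nodes have distinct codes in some $\{0,1\}^k$. The codes of the ends of an arc, and those of two rivals, differ in exactly one coordinate.

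A *run* is a set $R$ of pairs $(q,\alpha)$, where $\alpha\supseteq\lambda(q)$ is an assignment to $X_q$, such that:

- **(R1)** $(s,\emptyset)\in R$;
- **(R2)** if $(q,\alpha)\in R$, then $q$ has an option such that $(r,\alpha\cup\lambda(r))\in R$ for all $r$ in that option;
- **(R3)** if $q$ and $r$ are rivals, then no $\alpha$ has both $(q,\alpha)\in R$ and $(r,\alpha)\in R$.

**Lemma 9.** Deciding whether a choice graph has a run is NEXP-hard. Moreover, for every $m\ge 1$ there is a choice graph with $O(m)$ nodes, variables and code coordinates that has a run, and all of whose runs have at least $2^m$ elements.

We now turn a choice graph $G$ with $L$ nodes into an instance $\mathcal I_G$.

**Atoms.** Choose ranks $\rho(q)\in\{1,\dots,L\}$ that increase strictly along arcs and equal $L$ on all sinks. There are three kinds of atoms.

1. The set $V$ of *data atoms* consists of one atom for each literal over $X$, and *markers* $w_{i,j}$ of rank $i$, for $0\le i\le L+1$ and $1\le j\le3$. Put $w=w_{0,1}$. For the $j$-th option of $q$, let
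$$W(q,j)=\{\text{markers of rank}<\rho(q)\}\cup\{w_{\rho(q),j}\},\qquad I(q,j)=W(q,j)\cup\lambda(q).$$
2. The *code atoms* are $b_i^0,b_i^1$ for $0\le i\le k$. A *code* is a set containing one atom from each pair. If $\ell$ belongs to a code $\kappa$, then $\kappa^\ell$ is the code in which $\ell$ is replaced by its partner. Let $\kappa(q)$ represent the code of $q$, extended by $b=b_0^0$. Let $\mathcal K$ consist of all $\kappa(q)$ and all $\kappa(q)^b$. Note that $\kappa(q)^b$ is never the code of a node.
3. The *control atoms* are $c,c',d,e,o,t,u,y,y',z$.

**Background knowledge.** The constraints are exactly the following. In particular, the data atoms $x$ and $\neg x$ do not exclude each other.

| Atom | Excludes |
|---|---|
| $b_i^0$ | $b_i^1$ |
| $c'$ | $c$ |
| $t$ | $c,\ o$ |
| $y'$ | $y,\ w$ |
| $u$ | all of $V$ |
| $z$ | all of $V$, and $o$ |
| $e$ | all of $V$, and $c,d,o$ |

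**Patterns.** The *patterns* of $(q,j)$ are the following sets.

- **(a)** $I(q,j)\cup(\kappa(q)\cap\kappa(r))$, where $r$ is in the $j$-th option of $q$ or is the rival of $q$.
- **(b)** $I(q,j)\cup(\kappa(q)\setminus\{b\})\cup C$. Here either $C=\{x,\neg x\}$ with $x\in X_q$, or $C=\{v\}$ for a data atom $v$ that is neither in $W(q,j)$ nor a literal over $X_q$.

**Rules.** The first stakeholder has
$$
\begin{array}{lll}
(\mathrm T)& d\to t\\
(\mathrm U)& t\wedge\kappa(s)\to u\\
(\mathrm E)& e\to y\\
(\mathrm S)& c\wedge d\wedge u\wedge\kappa(s)\to y\\
(\mathrm M)& c\wedge\kappa(q)\wedge I(q,j)\to y&\text{for each node }q\text{ and option }j\\
(\mathrm D)& t\wedge P\to y&\text{for each inclusion-minimal pattern }P.
\end{array}
$$
The second has
$$
\begin{array}{lll}
(\mathrm Z)& c\wedge d\wedge u\wedge z\wedge\kappa(s)\to y'\\
(\mathrm O)& c\wedge d\wedge\kappa\wedge V\wedge y\to o&\text{for each }\kappa\in\mathcal K\\
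(\mathrm O')& c\wedge d\wedge\kappa\wedge(V\setminus\{w\})\wedge y'\to o&\text{for each }\kappa\in\mathcal K.
\end{array}
$$
The construction takes polynomial time. In each rule, the antecedent together with the consequent is consistent.

A pair $(q,\alpha)$ at which option $j$ is taken will be represented by the rule
$$\Lambda(q,j,\alpha)\;=\;c\wedge d\wedge o\wedge\kappa(q)\wedge W(q,j)\wedge\alpha\to y .$$
Rules (T) and (D) make a code atom of this rule dispensable for each node $r$ in the option. Rules (O) and (O′) prevent a common ground from deriving $t$ here. Consequently, only a rule at $r$ with a comparable antecedent can justify that atom.

The markers force the new rule to be the more specific one, so it inherits $\alpha$. Patterns (b) keep other data atoms out of it, by making an unjustifiable demand if any appear. Rules (S), (U) and (Z) start the process, and (E) justifies the atoms that are not meant to create demands.

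**Lemma 10.** The instance $\mathcal I_G$ is tame, and each stakeholder is coherent.

**Lemma 11.** If $G$ has a run, then $\mathcal I_G$ has a common ground $\mathcal F$. It can be chosen so that $\mathrm{cl}_{\mathcal F}(\mathsf{ant}(\phi))$ is consistent for every $\phi\in\mathcal F$.

**Lemma 12.** If $\mathcal F$ is a common ground for $\mathcal I_G$, then $G$ has a run with at most $|\mathcal F|$ elements.

These lemmas give both lower bounds. By the second sentence of Lemma 11, the bounds persist if each rule of a common ground must be applicable in some model of $\mathcal F\cup\mathcal B$.

**Corollary 13.** Consider tame instances and rules with consistent antecedents. The existence of a common ground is not in NP, and hence not in P. Unless NEXP = PSPACE, there is no polynomial $f$ such that every solvable instance of size $h$ has a common ground whose set of rules is recognised by a Boolean circuit of size $f(h)$.

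## 4 Related Work

The framework is due to Ozaki et al. [2022]. Their argument for (P6) assumes that a rule of a non-redundant input has no dispensable atom. Example 1 shows why this fails: one condition of a rule may be derivable from the others. Our rule (S) has the same feature. We reuse their argument for (P3), but none of their theorems. Ozaki, Rehman and Slavkovik [2024] continue that work under the name *middle ground*. Our definitions and theorem numbers refer to the 2022 paper.

George and Ozaki [2025] define middle grounds for arbitrary satisfaction systems and study their complexity for preference statements. Their postulates ask for logical maximality and have no justification requirement like (P6). Existence can then be tested on single statements, and it is polynomial for lexicographic preferences. Theorem 6 shows that Definition 4 admits no such short certificates.

Exponential growth is known for other ways of handling exceptions. Grosof's [1995] translation of prioritised defaults into parallel ones is exponential in the worst case, and Baader et al. [2018] find exponential behaviour in the repair of ontologies by weakening. Horty [1994], following Touretzky [1984], objects that explicit exceptions make rule bases unmanageable. Theorem 7 gives a form of this objection that applies to every common ground, however it is computed.

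Our reduction starts from the dependency quantified Boolean formulas of Peterson, Reif and Azhar [2001]. It also uses the folklore embedding of a subdivided graph into a hypercube.

## 5 Discussion

The complexity comes from (P6). For an incoherent input, any set satisfying (P1)–(P5) still satisfies them if we keep just one weakening of each input rule. Existence without (P6) is therefore in NP. In $\mathcal I_G$ it is even enough to add one atom to (T) and one to (S). The exponentially many further rules are needed only to justify conditions.

Our construction uses atoms with several excludents, and consequents that occur in antecedents. It also uses the fact that redundancy counts as incoherence. We leave open the complexity when each atom has a single excludent, and when consequents never occur in antecedents. If vacuous clauses as in Remark 5 are admitted into common grounds, the NEXP upper bound still holds, but our proofs of the lower bounds do not apply.

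## A Proofs for Section 3

### Proof of Lemma 9

A dependency quantified Boolean formula has universal variables $X$, existential variables $v$ with dependency sets $\Delta_v\subseteq X$, and a propositional matrix. It is *true* if there are functions $f_v:\{0,1\}^{\Delta_v}\to\{0,1\}$ that satisfy the matrix under every assignment to $X$. Deciding truth is NEXP-complete [Peterson et al., 2001], also for matrices in 3-CNF [Lohmann and Vollmer, 2011, proof of Theorem 3.5].

We may assume that $X\neq\emptyset$ and that no matrix clause is a tautology. We may also assume that each matrix clause has an existential literal, since otherwise the formula is false.

A *ladder* for a list of $j\ge0$ variables has unlabelled nodes $g_0,\dots,g_j$. For each literal on the $i$-th variable it has a *rung*: a node with that label, an arc from $g_{i-1}$, and an arc to $g_i$. Unless stated otherwise, a node has one option, containing all its successors. Starting from $s$, build the following.

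1. For each existential variable $v$, add an arc from $s$ to a new ladder for $\Delta_v$. Its last node has two singleton options, each leading to a new ladder for $X\setminus\Delta_v$. Call the last nodes of these two ladders $\mathrm{val}(v)$ and $\mathrm{val}(\neg v)$.
2. For each existential literal $l$ occurring in the matrix, add a node $\mathrm{use}(l)$ and an arc to it from $\mathrm{val}(\neg l)$.
3. For each matrix clause $C$, add an arc from $s$ to a new ladder for $X$, omitting the rungs labelled by literals of $C$. Its last node has the option $\{\mathrm{use}(l)\}$ for each existential literal $l\in C$.

Code the nodes by distinct unit vectors. Subdivide each arc by an unlabelled node, coded by the sum of the codes of its ends, and update the options accordingly. Let $\mathrm{deny}(l)$ be the node subdividing the arc from step 2. Delete the arc from $\mathrm{deny}(l)$ to $\mathrm{use}(l)$, and declare these two nodes rivals. With scopes determined by the labels along paths, this is a choice graph.

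Suppose that functions $f_v$ witness truth. Generate $R$ from $(s,\emptyset)$ by following options. In step 1, take the option given by $f_v$. An assignment reaching the end of the ladder for $C$ falsifies all universal literals of $C$, so there we can take a true existential literal. Then $(\mathrm{use}(l),\alpha)\in R$ only if $l$ is true at $\alpha$, and $(\mathrm{deny}(l),\alpha)\in R$ only if it is false. Hence $R$ is a run.

Conversely, let $R$ be a run. Every assignment $\beta$ to $\Delta_v$ reaches the end of the first ladder for $v$. Define $f_v(\beta)$ by an option that satisfies (R2) there. The next ladder produces all extensions of $\beta$, so $(\mathrm{deny}(l),\alpha)\in R$ whenever $l$ is false at $\alpha$. If $\alpha$ falsifies the universal literals of $C$, then $(\mathrm{use}(l),\alpha)\in R$ for some $l\in C$. By (R3), $l$ is true at $\alpha$. So the formula is true.

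For the second statement, take $|X|=m$, a single existential variable $v$ with $\Delta_v=X$, and the matrix $v$. Every run contains all $2^m$ assignments at the end of the first ladder. ∎

### Proof of Lemma 10

The only consequents are $t,u,y,y',o$. Place all other atoms below $t<u<y<y'<o$. Each consequent is then above the atoms of its antecedent, so $\mathcal F_\cup$ is acyclic.

*No rule is redundant.* Rules (T), (U) and (Z) are the only ones with their consequents.

From the antecedent of a rule with consequent $y$, only $t$ and $u$ can be derived before $y$. No other rule with consequent $y$ can fire at that point:

- The antecedent of (E) is $\{e\}$, and $e$ occurs in no other rule.
- Rule (S) lacks $w$, which (M) and (D) require.
- A rule (M) lacks both $d$ and $t$, so neither (S) nor (D) fires. The antecedents of the rules (M) are pairwise incomparable.
- A rule (D) lacks $c$, which (S) and (M) require. The antecedents of the rules (D) are pairwise incomparable.

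Rules with consequent $o$ and different codes cannot fire from each other's antecedents. For a fixed code, (O′) lacks $w$, and $y'$ cannot be derived from the antecedent of (O).

*Clashes.* The only consequents that exclude each other are $y,y'$ and $t,o$. Rule (Z) fires only from its own antecedent, where the only rule with consequent $y$ that fires is (S). Nothing but (T) fires from $\{d\}$. So the clashes are (Z, S), (O, T) and (O′, T). Each involves both stakeholders, so each stakeholder is coherent.

The clash (Z, S) is resolved by $o\in\mathrm{ex}(z)$. Indeed, $\mathrm S^{+o}$ is not redundant, because it lacks $w$ and $e$. Rule (Z) does not fire from its antecedent. It does not fire from the antecedent of (Z), because deriving $o$ requires data atoms.

The other clashes are resolved by $c'\in\mathrm{ex}(c)$. Indeed, $\mathrm T^{+c'}$ is then the only rule with consequent $t$. It fires only from its own antecedent, from which nothing else fires. ∎

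### Proof of Lemma 11

Let $R$ be a run. For each $(q,\alpha)\in R$, fix an option $j(q,\alpha)$ as in (R2). Let $\mathcal F$ consist of $\mathrm T^{+c'}$, $\mathrm S^{+o}$, the rules (U), (E), (D), (Z), (O), (O′), and the following weakenings of (M):

- the *main* rules $\Lambda(q,j(q,\alpha),\alpha)$, for $(q,\alpha)\in R$;
- the *spare* rules $c\wedge\kappa(q)\wedge I(q,j)\wedge v\to y$, for each $(q,j)$ and each marker $v$ of rank greater than $\rho(q)$;
- the *rival* rules $c\wedge\kappa(r)\wedge W(r,1)\wedge\alpha\to y$, whenever $(q,\alpha)\in R$ and $r$ is the rival of $q$.

Postulate (P2) holds vacuously, and (P4) holds by construction. So does (P5), because the markers of rank $L+1$ give a spare rule for every $(q,j)$.

**(P1).** Two distinct weakenings of (M) in $\mathcal F$ have incomparable antecedents. This is clear if their codes differ. At the same node $q$ there are three cases.

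- Two spare rules have antecedents of equal size.
- Two rules that are not spare contain different assignments to $X_q$. This follows from (R3) and from fixing one option per pair.
- A spare rule has a marker of rank above $\rho(q)$, which the other two kinds lack. It lacks the atom $d$ of a main rule. It also lacks the literals of a rival rule, since rivals are unlabelled and $X\ne\emptyset$.

In $\mathcal F$, deriving $t$ requires $c'$, deriving $u$ requires $t$ and a full code, and deriving $y'$ requires $z$. Deriving $o$ requires all of $V\setminus\{w\}$, which only the antecedents of (O) and (O′) contain. Each rule with consequent $y$ requires one of the sets $\{e\}$, $\{u,o\}$, $\{c,w\}$, $\{t,w\}$, according to whether it weakens (E), (S), (M) or (D).

Given the incomparability just shown, and that of the rules (D), a rule fires from another rule's antecedent in only one case. Weakenings of (M) fire from the antecedent of (O), which already contains $y$. Hence there is no clash and no redundancy. Moreover, $\mathrm{cl}_{\mathcal F}(\mathsf{ant}(\phi))=\mathsf{ant}(\phi)\cup\{\mathsf{con}(\phi)\}$ for all $\phi\in\mathcal F$, and this set is consistent.

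**(P3).** Suppose $\mathcal F\models\mathsf{ant}(\phi)\to p$, with $\phi\in\mathcal F_\cup$ and $p\in\mathrm{ex}(\mathsf{con}(\phi))$. Since $p\notin\mathsf{ant}(\phi)$, a rule with consequent $p$ fires from $\mathsf{ant}(\phi)$. It then clashes with the weakening of $\phi$ in $\mathcal F$, contradicting (P1).

**(P6).** First let $\phi$ be an unchanged input rule. Only its own stakeholder has rules with its consequent. By Lemma 10, a derivation of $\phi^{-p}$ must use $\phi$ itself, so this stakeholder must be able to derive $p$. The only candidates are $t$ in (U) or (D), and $y'$ in (O′). These need $d$ and $z$ respectively, which are absent. So $\phi$ has no dispensable atom.

In $\mathrm T^{+c'}$ only $c'$ is dispensable. Replacing it by $c$ gives a clash with (O).

All remaining rules have consequent $y$. Their atoms in $V\cup\{c,d,o\}$ are justified, because replacing one by $e$ gives a clause that (E) makes redundant.

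In $\mathrm S^{+o}$, replacing $u$ by $w$ makes the main rule at $s$ redundant. No code atom of $\mathrm S^{+o}$ is dispensable, because deriving $y$ in $\mathcal F_1$ requires $e$, $w$ or a full code.

It remains to consider a dispensable code atom $\ell$ in a weakening $\phi$ of (M) at a node $q$. Without a full code, $y$ can only be derived through (T) and (D). Thus $d\in\mathsf{ant}(\phi)$, so $\phi$ is a main rule $\Lambda(q,j,\alpha)$. Its antecedent contains a pattern with code part $\kappa(q)\setminus\{\ell\}$.

If this is a pattern of $q$, its marker of rank $\rho(q)$ shows that it belongs to option $j$. A pattern of kind (b) with this code part would belong to $q$, and $\Lambda(q,j,\alpha)$ contains no such pattern of $(q,j)$. So the pattern has kind (a), and $\kappa(q)^\ell=\kappa(r)$ for a node $r$. Let $\theta$ result from $\phi$ by replacing $\ell$ with its partner. There are three cases.

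- The node $r$ is in option $j$ of $q$. Then the antecedent of the main rule for $(r,\alpha\cup\lambda(r))$ properly contains $\mathsf{ant}(\theta)$.
- The pattern belongs to an option $j'$ of $r$ that contains $q$. Then $I(r,j')\subseteq\mathsf{ant}(\theta)$ and $\rho(q)>\rho(r)$. So $\mathsf{ant}(\theta)$ properly contains the antecedent of the spare rule for $(r,j')$ and $w_{\rho(q),j}$.
- The nodes $q$ and $r$ are rivals. Then $W(q,j)=W(r,1)$, so $\mathsf{ant}(\theta)$ properly contains the antecedent of the rival rule at $r$ for $\alpha$.

In each case $\mathcal F\cup\{\theta\}$ has a redundant clause, so $\ell$ is justified. ∎

### Proof of Lemma 12

Let $\mathcal F$ be any common ground. An *M-rule at $q$* is a rule of $\mathcal F$ that weakens a rule (M) for $q$. For $\kappa\in\mathcal K$, put
$$H_\kappa=\kappa\cup V\cup\{c,d,o,y,y'\}.$$

**Claim 14.** Every rule of $\mathcal F$ with antecedent contained in $H_\kappa$ weakens a rule (M), (O) or (O′) with code $\kappa$.

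*Proof.* The rules (U), (E), (S), (D) and (Z) each require one of $t,e,u$. By (P4), it remains to exclude a rule $A\to t$ with $A\subseteq H_\kappa$.

If $y'\notin A$, then $A\setminus\{o\}$ lies in the antecedent of (O) for $\kappa$. If $y'\in A$, then $y,w\notin A$ by consistency, so $A\setminus\{o\}$ lies in the antecedent of (O′) for $\kappa$. In both cases $A\to t$ clashes with the weakening of that rule provided by (P5). ∎

**Claim 15.** Let $\kappa\in\mathcal K$ and $\theta=A\to y$, where $\kappa\cup\{c,d,o\}\subseteq A\subseteq H_\kappa\setminus\{y\}$ and $A\cap V\neq\emptyset$. If $\mathcal F\cup\{\theta\}$ is incoherent, then $\kappa=\kappa(r)$ for a node $r$, and some M-rule at $r$ has an antecedent comparable with $A$ under inclusion.

*Proof.* Let $\chi$ be a redundant clause of $\mathcal F\cup\{\theta\}$, or the first member of a clash. Then $\theta$ fires from $\mathsf{ant}(\chi)$, since otherwise the same incoherence would be present in $\mathcal F$. So $\mathsf{ant}(\chi)$ contains $\kappa$, $c$ and a data atom, as none of these can be derived.

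If $\chi\ne\theta$, consistency now rules out $c',t,e,u,z$ and all other code atoms. Thus $\mathsf{ant}(\chi)\subseteq H_\kappa$, which also holds if $\chi=\theta$.

By Claim 14, forward chaining from $\mathsf{ant}(\chi)$ stays inside $H_\kappa$, and every clause that fires has consequent $y$ or $o$. These atoms do not exclude each other. So $\chi$ is not the first member of a clash, and it must be redundant.

Suppose $\chi$ weakens (O). Then $y\in\mathsf{ant}(\chi)$, so $\theta$ adds nothing and $\chi$ is already redundant in $\mathcal F$. This contradicts (P1).

Suppose $\chi$ weakens (O′). Then $w\notin\mathsf{ant}(\chi)$, so no weakening of (O) fires. None of $y,w,o$ can be added to the antecedent of (O′), so $\chi$ is the only weakening of (O′) in $\mathcal F$ with antecedent inside $H_\kappa$. Hence $\chi$ is not redundant, a contradiction.

So $\chi$ is $\theta$ or an M-rule. Derive $y$ from $\mathsf{ant}(\chi)$ without $\chi$, and let $\chi'$ be the first clause with consequent $y$ that is used. Before that step, only (O′) could add an atom. This would require $y'\in\mathsf{ant}(\chi)$ and $o\notin\mathsf{ant}(\chi)$. But $\theta$ contains $o$, and an M-rule contains $w$, which excludes $y'$.

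Therefore $\mathsf{ant}(\chi')\subseteq\mathsf{ant}(\chi)$. Since $\mathcal F$ has no redundant rule, one of $\chi,\chi'$ is $\theta$. By Claim 14, the other is an M-rule with code $\kappa$. ∎

**Claim 16.** An M-rule at $q$ whose antecedent contains $d$ and $o$ has the form $\Lambda(q,j,\alpha)$, where $\alpha\supseteq\lambda(q)$ is a partial assignment to $X_q$.

*Proof.* Let $\phi$ be such a rule, weakening (M) for $(q,j)$. Its antecedent contains $c$, $w$ and $\kappa(q)$, is consistent, and omits $y$. So it lies in $\kappa(q)\cup V\cup\{c,d,o\}$.

If $\phi$ does not have the stated form, its antecedent contains a pattern of kind (b). Then $b$ is dispensable, by (T) and (D). Replacing $b$ by its only excludent gives the code $\kappa(q)^b\in\mathcal K$, which belongs to no node. By Claim 15, $b$ is not justified, contradicting (P6). ∎

Define
$$R=\{(q,\alpha): \alpha\supseteq\lambda(q)\text{ is an assignment to }X_q\text{, and }\Lambda(q,j,\alpha)\in\mathcal F\text{ for some option }j\}.$$
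Clearly $|R|\le|\mathcal F|$. We show that $R$ is a run.

**(R1).** By (P5), $\mathcal F$ contains a weakening $\sigma$ of (S). Its antecedent is consistent and omits $y$, so it lies in $\kappa(s)\cup\{c,d,u,o,z,y'\}$. If it omitted $o$, then $\sigma$ would clash with the weakening of (Z) in $\mathcal F$. So it contains $o$, and therefore omits $z$.

Rules (T), (U) and (S) show that $u$ is dispensable in $\sigma$. By (P6), $\mathcal F\cup\{\sigma^{v\setminus u}\}$ is incoherent for some $v\in\mathrm{ex}(u)=V$. Claim 15 gives an M-rule at $s$ whose antecedent is comparable with that of $\sigma^{v\setminus u}$.

An M-rule has at least four data atoms, whereas $\sigma^{v\setminus u}$ has one. So the M-rule has the larger antecedent, and contains $d$ and $o$. By Claim 16, $(s,\emptyset)\in R$.

**(R2).** Let $\Lambda(q,j,\alpha)$ witness $(q,\alpha)\in R$, and let $r$ belong to option $j$. The atom $\ell\in\kappa(q)\setminus\kappa(r)$ is dispensable, by (T) and a pattern of kind (a). Let $\theta$ result from replacing $\ell$ by its only excludent. By (P6) and Claim 15, there is an M-rule $\psi$ at $r$ whose antecedent is comparable with $\mathsf{ant}(\theta)$.

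The rule $\psi$ has a marker of rank $\rho(r)>\rho(q)$, which $\theta$ lacks. Hence $\mathsf{ant}(\theta)\subseteq\mathsf{ant}(\psi)$. By Claim 16, $\psi=\Lambda(r,j',\beta)$ for a partial assignment $\beta\supseteq\alpha\cup\lambda(r)$ to $X_r$. Since $\alpha\cup\lambda(r)$ already assigns all of $X_r$, it equals $\beta$. So $(r,\alpha\cup\lambda(r))\in R$.

**(R3).** Suppose that $q$ and $r$ are rivals, and that $\Lambda(q,1,\alpha)$ and $\Lambda(r,1,\alpha)$ both belong to $\mathcal F$. The atom $\ell\in\kappa(q)\setminus\kappa(r)$ is dispensable in the first rule, again by a pattern of kind (a). Both nodes have rank $L$, so replacing $\ell$ by its only excludent gives exactly the second rule. Adding that rule leaves $\mathcal F$ unchanged, and hence coherent. This contradicts (P6). ∎

### Proof of Theorems 6 and 7

For membership in NEXP, guess a set $\mathcal F$ of at most $|\Sigma|2^{|\Sigma|}$ rules. Each postulate can be checked by forward chaining, in time polynomial in the sizes of $\mathcal F$ and the instance.

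By Lemmas 11 and 12, $G$ has a run iff $\mathcal I_G$ has a common ground. Hardness on the stated class follows from Lemmas 9 and 10.

For Theorem 7, take the graphs in the second part of Lemma 9. The instance $\mathcal I_G$ has $2|X|+3(L+2)+2(k+1)+10=O(m)$ atoms. It has a common ground by Lemma 11, and every common ground has at least $2^m$ rules by Lemma 12. ∎

### Proof of Corollary 13

The nondeterministic time hierarchy theorem gives NP ≠ NEXP. Together with Theorem 6, this proves the first statement.

For the second, suppose that circuits of polynomial size always suffice. Given a circuit, a closure under the clauses it accepts can be computed in polynomial space: store the current set of atoms and repeatedly enumerate all clauses. Consistency of antecedents and all six postulates can therefore be checked in polynomial space. Trying every circuit of the permitted size puts a NEXP-hard problem in PSPACE. ∎
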